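\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{array}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{fact}[theorem]{Fact}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iF}{\mathcal{F}}
\newcommand{\iM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The exact worst-case tail of a martingale under a uniform moment bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $q>2$ and let $S_n$ be a sum of $n$ martingale differences satisfying only $\E(|X_i|^q)\leq 1$. We prove that the largest possible value of $\P(S_n>x\sqrt n)$ is asymptotic to $\P(F>x^2)$ as $n\to\infty$, with relative error tending to zero uniformly in $x>0$. Here $F$ has Fisher's distribution with $q/(q-1)$ and $q$ degrees of freedom. This tail interpolates between Cantelli's bound and the tail of the Brownian maximum. Multiplied by $14$, it is an upper bound for all $n$ and all $q>2$. We also find the exact worst-case large deviation asymptotics under the condition $\E(|X_i|^qf(|X_i|))\leq 1$, where $f$ is non-decreasing and slowly varying. For $0<r<2<p$ this gives the best asymptotic constant for the individual terms of the Baum--Katz series of a martingale.
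\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and related results}
Given real random variables $X_1,X_2,\dots$, we write
\[S_n=\sum_{i=1}^n X_i,\qquad M_n=\max_{1\leq k\leq n}|S_k|,\qquad M_n^+=\max_{1\leq k\leq n}S_k.\]
The letter $N$ stands for a standard normal random variable.

Let $0<r<2\leq p$. By the theorem of Baum and Katz \cite{BK} and its maximal version, a centered i.i.d.\ sequence with finite $p$th moment satisfies
\begin{equation}\label{eq:M}
\sum_{n=1}^\infty n^{p/r-2}\,\P(M_n>\eps n^{1/r})<\infty\quad\textrm{for all }\eps>0. \tag{M}
\end{equation}
A martingale difference sequence (MDS) can have much larger deviations. Lesigne and Voln\'y \cite{LV} proved that $\P(|S_n|>n)=O(n^{-q/2})$ for every MDS bounded in $L^q$, $q\geq2$, and that the exponent cannot be improved. Miao, Yang, and Stoica \cite{MYS} found the number of moments that \eqref{eq:M} requires for martingales. Balka and T\'om\'acs \cite[Theorems~5.2 and~5.4]{BT} then located the threshold exactly.

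\begin{theorem}[Balka--T\'om\'acs]\label{t:BT}
Let $0<r<2\leq p$ and $q=2(p-r)/(2-r)$, and let $f\colon[0,\infty)\to(0,\infty)$ be non-decreasing. Every MDS with $\sup_{n}\E(|X_n|^qf(|X_n|))<\infty$ satisfies \eqref{eq:M} if and only if $\sum_{n=1}^\infty 1/f(2^n)<\infty$.
\end{theorem}

One extremal problem lies behind all these results: how large can $\P(S_n>x\sqrt n)$ be if all we know about a MDS is a bound on a moment of each term? For the $q$th moment, the best general upper bound known to us comes from the following inequality of Rio \cite{R}, in which the constant is optimal.

\begin{theorem}[Rio]
If $q>2$ and $\{X_i\}_{1\leq i\leq n}$ is a MDS in $L^q$, then
\[\|S_n\|_q^2\leq (q-1)\sum_{i=1}^n\|X_i\|_q^2.\]
\end{theorem}

If $\E(|X_i|^q)\leq1$ for all $i$, then Doob's inequality turns this into
\begin{equation}\label{eq:rio}
\P(M_n\geq x\sqrt n)\leq (q-1)^{q/2}x^{-q}.
\end{equation}
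The standard examples in the other direction are built from a simple random walk multiplied by an independent random amplitude, see \cite[Theorem~5.4]{BT}, and see \cite{FGL} for exponential moments. They show that the order $x^{-q}$ is correct, but for $S_n$ they only yield the constant $\sup_{z>0}z^q\,\P(N>z)$.

Much more is known at the two ends of the scale. If $\sum_i\E(X_i^2)\leq1$, then Cantelli's inequality for the stopped martingale gives the sharp bound $\P(M_n^+\geq x)\leq 1/(1+x^2)$. If $\sum_i\|X_i\|_\infty^2\leq1$, then the Azuma--Hoeffding bound $e^{-x^2/2}$ can be improved to a constant multiple of $\P(N>x)$, see Bentkus \cite{Be} and Pinelis \cite{Pi}. We find the distribution that plays this role for $2<q<\infty$. All our moment conditions are unconditional. Bounds on conditional moments lead to a different and faster decay, see for instance \cite{Fa}.

\subsection{The results of the paper}
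From now on $q>2$ and $q'=q/(q-1)$.

\begin{definition}
Let $B_q=\mathrm{B}(q'/2,q/2)$, where $\mathrm{B}$ is Euler's beta function. For $x\geq0$ define
\[\Psi_q(x)=\frac1{B_q}\int_{x^2/(x^2+q-1)}^1 s^{q'/2-1}(1-s)^{q/2-1}\dd s\qquad\textrm{and}\qquad K_q=\frac{2(q-1)^{q/2}}{qB_q}.\]
\end{definition}

Equivalently, with independent chi-squared variables,
\[\Psi_q(x)=\P\left(\frac{\chi^2_{q'}/q'}{\chi^2_q/q}>x^2\right).\]
So $\Psi_q(x)$ is the tail at $x^2$ of Fisher's $F$ distribution whose degrees of freedom are the conjugate exponents $q'$ and $q$. We have $\Psi_q(x)\sim K_qx^{-q}$ as $x\to\infty$. Moreover, $\Psi_q(x)$ tends to $1/(1+x^2)$ as $q\to2$, and to $2\P(N>x)$ as $q\to\infty$. For example,
\[\Psi_4(x)=1-\frac{x^{4/3}(x^2+5)}{(x^2+3)^{5/3}}\qquad\textrm{and}\qquad K_4=5.\]

\begin{definition}
A function $f\colon[0,\infty)\to(0,\infty)$ is \emph{admissible} if it is non-decreasing and $f(2z)/f(z)\to1$ as $z\to\infty$. Let $\iM_n(q,f)$ be the class of martingale difference sequences $\{X_i\}_{1\leq i\leq n}$, on any probability space, such that
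\[\E(|X_i|^qf(|X_i|))\leq1\quad\textrm{for all }1\leq i\leq n.\]
If $f\equiv1$ then we write $\iM_n(q)$.
\end{definition}

Our main theorem solves the extremal problem asymptotically. A single formula covers normal, moderate, and large deviations.

\begin{theorem}\label{t:main}
Let $q>2$. As $n\to\infty$, uniformly in $x>0$ we have
\begin{align*}
\sup_{\iM_n(q)}\P(S_n>x\sqrt n)&=(1+o(1))\,\Psi_q(x),\\
\sup_{\iM_n(q)}\P(M_n^+\geq x\sqrt n)&=(1+o(1))\,\Psi_q(x).
\end{align*}
\end{theorem}

Up to an absolute factor, the same function bounds the tail of every martingale with differences in $L^q$. The norms of the differences may be unequal.

\begin{theorem}\label{t:all}
Let $q>2$ and let $\{X_i\}_{1\leq i\leq n}$ be a MDS with $\sum_{i=1}^n\|X_i\|_q^2\leq1$. Then for all $x>0$ we have
\[\P(M_n^+\geq x)\leq 14\,\Psi_q(x).\]
\end{theorem}

By Theorem~\ref{t:main}, for every $q$ and $x$ this is within a factor of $14$ of the best bound valid for all $n$. In contrast, \eqref{eq:rio} loses a factor of order $\sqrt q$ even as $x\to\infty$, since $K_q\sim\sqrt{2/(\pi q)}\,(q-1)^{q/2}$ as $q\to\infty$. The factor $14$ cannot be replaced by $1$: a single random sign reaches $1$ with probability $1/2>\Psi_4(1)$.

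Next we allow a slowly varying factor in the moment condition, as in Theorem~\ref{t:BT}, and we consider two-sided maxima.

\begin{theorem}\label{t:ld}
Let $q>2$ and let $f$ be admissible. As $\min\{n,x\}\to\infty$ we have
\[\sup_{\iM_n(q,f)}\P(S_n>x\sqrt n)\sim\sup_{\iM_n(q,f)}\P(M_n\geq x\sqrt n)\sim\frac{K_q}{x^qf(x)}.\]
\end{theorem}

This determines how large the terms of \eqref{eq:M} can be.

\begin{corollary}\label{c:BK}
Let $0<r<2<p$ and $q=2(p-r)/(2-r)$, and let $f$ be admissible.
\begin{enumerate}[(i)]
\item For all $\eps>0$, as $n\to\infty$ we have
\[\sup_{\iM_n(q,f)}n^{p/r-2}\,\P(M_n>\eps n^{1/r})\sim\frac{K_q\,\eps^{-q}}{nf(n^{1/r-1/2})}.\]
\item There is a single MDS $\{X_n\}_{n\geq1}$ with $\sup_n\E(|X_n|^qf(|X_n|))\leq1$ such that for all $\eps>0$ we have
\[\limsup_{n\to\infty}n^{p/r-1}f(n^{1/r-1/2})\,\P(S_n>\eps n^{1/r})=K_q\,\eps^{-q}.\]
\end{enumerate}
\end{corollary}

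The right side of (i) is summable exactly when $\sum_n1/f(2^n)<\infty$. In the convergent case of Theorem~\ref{t:BT} one may assume that $f$ is admissible by \cite[Corollary~3.2]{BT}, so for $p>2$ that case follows from (i). Table~\ref{table} compares $K_q$ with the earlier constants.

\begin{table}[!h]
\caption{Constants in front of $x^{-q}$ for the worst-case value of $\P(S_n>x\sqrt n)$ when $n$ and $x$ are large. The lower bounds are rounded.}
\label{table}
\setlength{\extrarowheight}{2pt}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$q$ & Random amplitude lower bound & Exact value $K_q$ & Upper bound \eqref{eq:rio}\\
\hline
$4$ & $0.38$ & $5$ & $9$\\
\hline
$6$ & $1.6$ & $52$ & $125$\\
\hline
$8$ & $9.8$ & $825$ & $2401$\\
\hline
\end{tabular}
\end{table}

We briefly describe the method and its sources. In continuous time one has to steer a martingale to a given level while paying for the $q$th power of its volatility. Huesmann and Trevisan \cite{HT} connected such power costs with the porous medium equation in the setting of martingale transport. Backhoff-Veraguas and Zhang \cite{BZ} optimized them over martingales with a prescribed two-point terminal law. In our problem the terminal law is free, and the relevant solution turns out to be the dipole solution of Barenblatt and Zel'dovich, see \cite[Chapter~4]{V}. We verify directly every property of it that we use.

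We pass to discrete time by a Taylor expansion, as in Peng's central limit theorem \cite{Pe}. We localize the error terms, so that they stay small relative to a small probability. For Theorem~\ref{t:all} we truncate the solution and show that it then satisfies a one-step inequality with no error term. The idea of using a truncated limiting tail in an induction comes from the Gaussian case, see Bobkov, G\"otze, and Houdr\'e \cite{BGH} and Bentkus \cite{Be}.

The sequence in Corollary~\ref{c:BK}~(ii) is only shown to be extremal along a sparse set of indices, and we leave the following question open.

\begin{problem}
In the setting of Corollary~\ref{c:BK} assume that $\sum_n1/f(2^n)=\infty$. What is the best constant in the growth of the partial sums of the series in \eqref{eq:M} for a single MDS?
\end{problem}

Section~\ref{s:pr} collects standard facts, and Section~\ref{s:tl} contains the calculus of the dipole solution. In Section~\ref{s:low} we construct the extremal martingales. Section~\ref{s:up} gives the matching upper bounds and completes the proofs of Theorems~\ref{t:main} and~\ref{t:ld} and Corollary~\ref{c:BK}. Theorem~\ref{t:all} is proved in Section~\ref{s:all}, which does not depend on Sections~\ref{s:low} and~\ref{s:up}.

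\section{Preliminaries}\label{s:pr}

By a MDS we mean a sequence of integrable random variables $X_i$ adapted to a filtration $\{\iF_i\}_{i\geq0}$ such that $\iF_0$ is trivial and $\E(X_i\,|\,\iF_{i-1})=0$. The indicator of an event $G$ is $I(G)$. We write $a\lesssim b$ if $a\leq Cb$, where $C$ depends only on $q$ and $f$. Subscripts $t$ and $y$ on a function of $(t,y)$ denote partial derivatives. We fix the notation
\[\alpha=\frac12-\frac1q\qquad\textrm{and}\qquad\gamma=2-\frac2q=\frac{2}{q'}.\]
Young's inequality with exponents $q/2$ and $q/(q-2)$ reads
\begin{equation}\label{eq:young}
\frac12z^2s^{q-2}-\alpha s^q\leq\frac{|z|^q}{q}\quad\textrm{for all }z\in\R\textrm{ and }s\geq0,
\end{equation}
with equality if $|z|=s$.

\begin{fact}\label{f:sv}
Let $f$ be admissible. Then
\begin{enumerate}[(i)]
\item $f(cx)/f(x)\to1$ as $x\to\infty$ for every $c>0$,
\item $\sup_{0\leq z\leq x}z/f(z)\lesssim x/f(x)$ for all large $x$.
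\end{enumerate}
\end{fact}

Part (i) follows from monotonicity. For (ii) choose $z_0>0$ such that $f(2z)\leq2f(z)$ for $z\geq z_0$. Then $z/f(z)\leq2x/f(x)$ for $z_0\leq z\leq x$, while $z/f(z)\leq z_0/f(0)\lesssim z_0/f(z_0)$ for $z<z_0$.

The next fact is familiar from the Skorokhod embedding, see \cite[Lemma~14.4]{Ka}.

\begin{fact}\label{f:two}
Every centered distribution on $\R$ is a mixture of centered distributions supported on at most two points.
\end{fact}

We also use the following consequence of Burkholder's square function inequality \cite{Bu} and Jensen's inequality.

\begin{theorem}[Burkholder]\label{t:Bu}
For every $s\geq2$ there is a constant $C_s$ such that every MDS satisfies $\E(M_n^s)\leq C_sn^{s/2}\max_{i\leq n}\E(|X_i|^s)$.
\end{theorem}

\section{Technical lemmas}\label{s:tl}

For $\xi\in\R$ let
\[w(\xi)=\left(\frac{\max\{0,1-|\xi|^\gamma\}}{q-1}\right)^{q/2},\qquad U(\xi)=\int_\xi^\infty w(z)\dd z,\qquad A=U(0).\]
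For $t>0$ define
\[u(t,y)=U(yt^{-\alpha})\quad(y\in\R),\qquad\sigma(t,y)=\left(\frac{yt^{-\alpha}\,w(yt^{-\alpha})}{t}\right)^{1/q}\quad(y\geq0).\]
Later $t$ will be the remaining time, $y$ the distance from the target level, and $\sigma$ the optimal volatility.

The function $u$ is bounded, non-negative, and non-increasing in $y$. We have $u(t,0)=A$, and $u(t,y)=0$ for $y\geq t^\alpha$. Since $\gamma>1$ and $q/2>1$, the function $w$ is continuously differentiable. Hence $u_t$, $u_y$, and $u_{yy}$ are continuous, and they vanish for $|y|\geq t^\alpha$. The function $\sigma$ is continuous. It is smooth and positive for $0<y<t^\alpha$, and it vanishes elsewhere.

\begin{lemma}\label{l:pde}
For all $t>0$ and $y\geq0$ we have
\begin{equation}\label{eq:pde}
u_t=\alpha\sigma^q\qquad\textrm{and}\qquad u_{yy}=\sigma^{q-2}.
\end{equation}
If $0<y<t^\alpha$, then also
\begin{equation}\label{eq:lin}
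(\sigma^q)_t=\frac12\sigma^2(\sigma^q)_{yy}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi=yt^{-\alpha}$. Then $u_t=\alpha\xi w(\xi)/t=\alpha\sigma^q$. Using $q\gamma/2=q-1$ and $\gamma-1=1-2/q$ we get
\begin{equation}\label{eq:w}
-w'(\xi)=(\xi w(\xi))^{1-2/q}\quad\textrm{for all }\xi\geq0.
\end{equation}
As $2\alpha=1-2/q$, it follows that $u_{yy}=-t^{-2\alpha}w'(\xi)=\sigma^{q-2}$. For $0<y<t^\alpha$ the identities \eqref{eq:pde} give
\[(\sigma^q)_{yy}=\alpha^{-1}(\sigma^{q-2})_t=2q\sigma^{q-3}\sigma_t.\]
Multiplying by $\sigma^2/2$ yields \eqref{eq:lin}.
\end{proof}

\begin{remark}
By \eqref{eq:pde} the function $\varrho=u_{yy}$ solves the porous medium equation $\varrho_t=\alpha(\varrho^{q/(q-2)})_{yy}$ where it is positive. This is the dipole solution mentioned in the Introduction.
\end{remark}

The next lemma explains the appearance of Fisher's distribution.

\begin{lemma}\label{l:F}
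We have $qAK_q=1$. For $x>0$ define
\[\xi_x=\left(\frac{x^2}{x^2+q-1}\right)^{1/\gamma}\in(0,1)\qquad\textrm{and}\qquad\theta_x=\frac{\xi_x}{x}.\]
Then $\sigma(1,\xi_x)=\theta_x$ and
\begin{equation}\label{eq:F}
U(\xi_x)+\frac{\theta_x^q}{q}=A\,\Psi_q(x).
\end{equation}
\end{lemma}

\begin{proof}
For $0<\xi<1$ we have $\sigma(1,\xi)^2/\xi^2=(1-\xi^\gamma)/((q-1)\xi^\gamma)$, which equals $x^{-2}$ at $\xi=\xi_x$. Thus $\sigma(1,\xi_x)=\theta_x$, and the left side of \eqref{eq:F} is $V(\xi_x)$, where $V(\xi)=U(\xi)+\xi w(\xi)/q$. By \eqref{eq:w}, on $(0,1)$ we have
\[V'(\xi)=-\frac{w(\xi)^{1-2/q}}{q}\left((q-1)w(\xi)^{2/q}+\xi^\gamma\right)=-\frac{w(\xi)^{1-2/q}}{q}.\]
Since $V(1)=0$, the substitution $s=z^\gamma$ shows that for $0\leq\xi\leq1$ we have
\[V(\xi)=\frac1q\int_\xi^1w(z)^{1-2/q}\dd z=\frac{1}{2(q-1)^{q/2}}\int_{\xi^\gamma}^1s^{q'/2-1}(1-s)^{q/2-1}\dd s.\]
Taking $\xi=0$ gives $A=V(0)=1/(qK_q)$, and taking $\xi=\xi_x$ gives \eqref{eq:F}.
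\end{proof}

The last lemma of this section is needed only for Theorem~\ref{t:all}.

\begin{lemma}\label{l:convex}
Let $q\geq120$ and $\xi_*=(3.1/q)^{1/\gamma}$. Then
\begin{enumerate}[(i)]
\item for every $t>0$ the function $y\mapsto u_{yy}(t,y)$ is convex on $[\xi_*t^\alpha,\infty)$,
\item $U(\xi_*)\geq A/14$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) we may assume by scaling that $t=1$. On $(0,1)$ the function $U''$ is a positive multiple of $g^{q/2-1}$, where $g(\xi)=\xi^{2/q}-\xi^2$. Hence its second derivative has the sign of $(q/2-2)(g')^2+gg''$. With $\lambda=q\xi^\gamma$ we have
\[0<g\leq\xi^{2/q},\qquad g'=\frac2q\,\xi^{2/q-1}(1-\lambda),\qquad g''=-\frac2q\,\xi^{2/q-2}\left(1-\frac2q+\lambda\right).\]
Therefore
\[\left(\frac q2-2\right)(g')^2+gg''\geq\frac2q\,\xi^{4/q-2}\left(\left(1-\frac4q\right)(\lambda-1)^2-(1+\lambda)\right).\]
This is positive if $q\geq120$ and $\lambda\geq3.1$. The function $U''$ is continuously differentiable at $1$ and vanishes on $[1,\infty)$, so (i) follows.

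Now we prove (ii). Let $\beta(a,b)$ denote a beta distributed random variable, and recall that it is stochastically increasing in $a$. The substitution $s=z^\gamma$ gives
\begin{align*}
\frac{U(\xi_*)}{A}&=\P\left(\beta\left(\frac{q'}2,\frac q2+1\right)>\frac{3.1}{q}\right)\geq\P\left(\beta\left(\frac12,\frac q2+1\right)>\frac{3.1}{q}\right)\\
&=\P\left(N^2>\frac{3.1}{q-3.1}\,\chi^2_{q+2}\right),
\end{align*}
where $\chi^2_{q+2}$ is independent of $N$. The function $c\mapsto\P(N^2>c)$ is convex on $[0,\infty)$, and $3.1(q+2)/(q-3.1)<1.8^2$ for $q\geq120$. By Jensen's inequality the last probability is at least $\P(|N|>1.8)=0.0718\ldots>1/14$.
\end{proof}

\section{Extremal martingales}\label{s:low}

This section provides the lower bounds in Theorems~\ref{t:main} and~\ref{t:ld}.

\begin{theorem}\label{t:low}
Let $q>2$, $x>0$, and $0<\delta<1$. There is a constant $L$ such that for every large enough $n$ some sequence in $\iM_n(q)$ satisfies $|X_i|\leq L$ for all $i$ and
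\[\P(S_n>x\sqrt n)\geq(1-\delta)\Psi_q(x).\]
\end{theorem}

We begin in continuous time. Let $W$ be a standard Brownian motion with its completed natural filtration.

\begin{lemma}\label{l:sde}
For every $x>0$ there is a non-negative, continuous, adapted process $\{H_t\}_{0\leq t<1}$, bounded by a constant on $[0,T]$ for each $T<1$, such that $\E(H_t^q)=1$ for all $t<1$ and
\[\P\left(\int_0^1H_t\dd W_t=x\right)\geq\Psi_q(x).\]
\end{lemma}

\begin{proof}
Write $\xi=\xi_x$ and $\theta=\theta_x$, and consider the equation
\[\mathrm{d}Y_t=-\sigma(1-t,Y_t)\dd W_t,\qquad Y_0=\xi.\]
Its coefficient is smooth on $D=\{(t,y):0\leq t<1,\ 0<y<(1-t)^\alpha\}$. Exhaust $D$ by an increasing sequence of relatively open sets that contain $(0,\xi)$ and have compact closure in $D$. The equation has a unique strong solution up to the exit time $\zeta_j$ of $(t,Y_t)$ from the $j$th set. Let $\zeta=\lim_j\zeta_j\leq1$.

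Put $H_t=\sigma(1-t,Y_t)/\theta$ for $t<\zeta$, and $H_t=0$ for $t\geq\zeta$. As $Y$ takes values in $[0,1]$, It\^o's isometry gives $\theta^2\,\E\int_0^1H_t^2\dd t\leq1$. Hence the formula
\[Y_t=\xi-\theta\int_0^tH_s\dd W_s\]
extends $Y$ to a non-negative continuous martingale on $[0,1]$ which is constant after $\zeta$. If $\zeta<1$, then $Y_\zeta=0$ or $Y_\zeta=(1-\zeta)^\alpha$. In both cases $\sigma(1-t,Y_t)=0$ and $u(1-t,Y_t)$ is constant for $\zeta\leq t<1$. In particular, $\theta H_t=\sigma(1-t,Y_t)$ for all $t<1$. Thus $H$ is continuous, and it is bounded on $[0,T]$ for each $T<1$.

Fix $T<1$ and apply It\^o's formula up to time $\min\{T,\zeta_j\}$. By \eqref{eq:lin} the process $\sigma(1-t,Y_t)^q$ has zero drift. By \eqref{eq:pde} the process $u(1-t,Y_t)$ has drift $(1/2-\alpha)\sigma^q=\theta^qH_t^q/q$. Letting $j\to\infty$ and using bounded convergence and $\sigma(1,\xi)=\theta$, we obtain first $\E(H_T^q)=1$ for all $T<1$, and then
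\[\E\,u(1-T,Y_T)=U(\xi)+\frac{T\theta^q}{q}.\]

We have $0\leq u(1-T,Y_T)\leq A$. On the event $\{Y_1>0\}$ this random variable vanishes for all $T$ close enough to $1$. Letting $T\to1$ and using \eqref{eq:F} we get
\[A\,\P(Y_1=0)\geq U(\xi)+\frac{\theta^q}q=A\,\Psi_q(x).\]
Finally, $Y_1=0$ means that $\int_0^1H_t\dd W_t=\xi/\theta=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Choose $x_1>x$ with $\Psi_q(x_1)>(1-\delta)\Psi_q(x)$, and let $H$ be the process of Lemma~\ref{l:sde} for $x_1$. We modify $H$ in three steps, each of which changes it arbitrarily little in $L^2(\mathrm{d}t\times\P)$.

First, we set it to zero after a rational time $T<1$, and we freeze it at the left endpoints of a fine rational partition of $[0,T]$. Second, we multiply it by a constant slightly less than $1$. It is now a step process whose values are random variables with $q$th moment less than $1$. Third, we approximate each of these values in $L^q$ by a bounded continuous function of finitely many values of $W$, taken at rational times not later than the corresponding left endpoint.

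Let $m$ be a common denominator of all the times involved, and put $N_j=\sqrt m\,(W_{j/m}-W_{(j-1)/m})$. By It\^o's isometry the new stochastic integral is as close in $L^2$ to $\int_0^1H_t\dd W_t$ as we wish. So we obtain bounded continuous functions $\varphi_j\colon\R^{j-1}\to\R$, $1\leq j\leq m$, where $\varphi_1$ is a constant, such that
\begin{equation}\label{eq:phi1}
\E(|\varphi_j(N_1,\dots,N_{j-1})|^q)<1\quad\textrm{for all }j
\end{equation}
and
\begin{equation}\label{eq:phi2}
\P\Bigg(\frac1{\sqrt m}\sum_{j=1}^m\varphi_j(N_1,\dots,N_{j-1})N_j>x\Bigg)>(1-\delta)\Psi_q(x).
\end{equation}
Let $L=\max_j\sup|\varphi_j|$.

For $n\geq m$ let $\ell=\lfloor n/m\rfloor$, and let $R_1,R_2,\dots$ be independent symmetric random signs. For $1\leq j\leq m$ define
\[N_{j,n}=\frac1{\sqrt\ell}\sum_{i=(j-1)\ell+1}^{j\ell}R_i,\]
and put $X_i=\varphi_j(N_{1,n},\dots,N_{j-1,n})R_i$ for $(j-1)\ell<i\leq j\ell$. Let $X_i=0$ for $m\ell<i\leq n$. This is a MDS bounded by $L$, and
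\[\frac{S_n}{\sqrt n}=\sqrt{\frac\ell n}\,\sum_{j=1}^m\varphi_j(N_{1,n},\dots,N_{j-1,n})N_{j,n}.\]
By the central limit theorem $(N_{j,n})_{j\leq m}$ converges in distribution to $(N_j)_{j\leq m}$. For large $n$, inequality \eqref{eq:phi1} therefore gives $\E(|X_i|^q)\leq1$ for all $i$, and \eqref{eq:phi2} with the portmanteau theorem gives the required probability bound.
\end{proof}

\begin{corollary}\label{c:low}
Let $q>2$, let $f$ be admissible, and let $K<K_q$. If $n$ and $x$ are both large enough, then some sequence of bounded random variables in $\iM_n(q,f)$ satisfies
\[\P(S_n>x\sqrt n)\geq\frac{K}{x^qf(x)}.\]
\end{corollary}

\begin{proof}
Choose $x_0>0$ and $0<\delta<1$ with $(1-\delta)x_0^q\Psi_q(x_0)>K$. Let $L$ and $\{X_i^0\}_{i\leq n}$ be given by Theorem~\ref{t:low} for $x_0$ and $\delta$. Put $\lambda=x/x_0$. For large $x$ we can take an event $G$, independent of $\{X_i^0\}_{i\leq n}$, with $\P(G)=1/(\lambda^qf(L\lambda))$. Then $X_i=\lambda I(G)X_i^0$ is a bounded MDS, and
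\[\E(|X_i|^qf(|X_i|))\leq\P(G)\lambda^qf(L\lambda)=1.\]
Moreover,
\[\P(S_n>x\sqrt n)\geq\P(G)(1-\delta)\Psi_q(x_0)=\frac{(1-\delta)x_0^q\Psi_q(x_0)}{x^qf(Lx/x_0)}.\]
As $L$ does not depend on $n$, the claim follows from Fact~\ref{f:sv}~(i).
\end{proof}

\section{Asymptotically exact upper bounds}\label{s:up}

\subsection{Two estimates}
The first estimate has the right order of magnitude but not the right constant. It will only be used to control error terms.

\begin{lemma}\label{l:rough}
Let $f$ be admissible. For all large $x$, all $n$, and all sequences in $\iM_n(q,f)$ we have
\[\P(M_n\geq x\sqrt n)\lesssim\frac1{x^qf(x)}.\]
\end{lemma}

\begin{proof}
Let $X_i'=X_iI(|X_i|\leq x)-\E(X_iI(|X_i|\leq x)\,|\,\iF_{i-1})$ and $X_i''=X_i-X_i'$. Both are martingale difference sequences. By Fact~\ref{f:sv}~(ii) we have
\[\E(|X_i'|^{q+1})\leq2^{q+1}\E(|X_i|^{q+1}I(|X_i|\leq x))\leq2^{q+1}\sup_{0\leq z\leq x}\frac z{f(z)}\lesssim\frac{x^{q+1}}{x^qf(x)}.\]
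Since $z^{q-2}f(z)$ is non-decreasing, we also have
\[\E((X_i'')^2)\leq\E(X_i^2I(|X_i|>x))\leq\frac{x^2}{x^qf(x)}.\]
Apply Theorem~\ref{t:Bu} and Markov's inequality at level $x\sqrt n/2$, with $s=q+1$ for $\{X_i'\}$ and with $s=2$ for $\{X_i''\}$.
\end{proof}

In the second estimate the errors are charged only on an event $G$, which will itself be rare in the large deviation regime.

\begin{lemma}\label{l:ver}
Let $J$ be an open interval containing $0$ and let $\rho\geq0$. Let $v\colon[0,1]\times\R\to[0,\infty)$ be a bounded function such that $v_t$, $v_y$, and $v_{yy}$ are continuous and compactly supported. Assume that for all $t\in[0,1]$ we have
\begin{enumerate}[(a)]
\item $v(t,y)\geq A$ if $y\notin J$,
\item $v_t(t,y)+\frac12z^2v_{yy}(t,y)\leq|z|^q/q$ if $y\in J$ and $z\in\R$,
\item $v(t,y)=0$ if $|y|<\rho$.
\end{enumerate}
Then there are positive numbers $\eta_n\to0$, depending only on $v$ and $q$, with the following property. If $\{Z_i\}_{1\leq i\leq n}$ is a MDS in $L^q$, $T_k=n^{-1/2}\sum_{i=1}^kZ_i$, and $G=\{\max_{0\leq k\leq n}|T_k|\geq\rho\}$, then
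\[A\,\P(T_k\notin J\textrm{ for some }k\leq n)\leq v(0,0)+\frac{1+\eta_n}{qn}\sum_{i=1}^n\E(|Z_i|^qI(G))+\eta_n\P(G).\]
\end{lemma}

\begin{proof}
For $0\leq t\leq1-1/n$ define
\[D_n(t,y,z)=v\left(t+\frac1n,y+\frac z{\sqrt n}\right)-v(t,y)-\frac z{\sqrt n}\,v_y\left(t+\frac1n,y\right).\]
By Taylor's theorem
\[nD_n(t,y,z)=v_t(t^*,y)+\frac12z^2v_{yy}\left(t+\frac1n,y^*\right)\]
for some $t^*\in[t,t+1/n]$ and some $y^*$ with $|y^*-y|\leq|z|/\sqrt n$. Let $\omega$ be the modulus of continuity of $v_{yy}$, which is bounded and tends to $0$ at $0$. For $y\in J$, condition (b) at the point $(t^*,y)$ gives
\[nD_n(t,y,z)\leq\frac{|z|^q}q+\frac{z^2}2\,\omega\left(\frac1n+\frac{|z|}{\sqrt n}\right).\]
The last term is at most $\omega(2n^{-1/4})(1+|z|^q)$ if $|z|\leq n^{1/4}$, and at most $n^{-(q-2)/4}|z|^q\sup\omega$ otherwise. Hence there are $\eta_n\to0$ such that
\begin{equation}\label{eq:Dn}
nD_n(t,y,z)\leq\frac{1+\eta_n}q|z|^q+\eta_n\quad\textrm{for all }y\in J\textrm{ and }z\in\R.
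\end{equation}

Let $\tau$ be the first $k\leq n$ with $T_k\notin J$, and let $\tau=n$ if there is none. The random variables $I(\tau\geq i)v_y(i/n,T_{i-1})Z_i$ are centered, so
\[\E\,v\left(\frac\tau n,T_\tau\right)=v(0,0)+\sum_{i=1}^n\E\left(I(\tau\geq i)D_n\left(\frac{i-1}n,T_{i-1},Z_i\right)\right).\]
By (a) and $v\geq0$ the left side is at least $A\,\P(T_\tau\notin J)$. By (c) all the terms $D_n$ on the right side vanish outside $G$. On $G\cap\{\tau\geq i\}$ we have $T_{i-1}\in J$, so \eqref{eq:Dn} applies, and the lemma follows.
\end{proof}

\subsection{Proofs of the asymptotic results}

\begin{proof}[Proof of Theorem~\ref{t:ld}]
In view of Corollary~\ref{c:low}, it is enough to bound $\P(M_n\geq x\sqrt n)$ from above. Fix $\delta>0$, let $b=1+2\delta$, and define
\[v(t,y)=u(1+\delta-t,b-y)+u(1+\delta-t,b+y).\]
Since $(1+\delta-t)^\alpha\leq1+\delta$, the first term and its derivatives vanish for $y\leq\delta$. Similarly, the second term and its derivatives vanish for $y\geq-\delta$. Thus \eqref{eq:pde} and \eqref{eq:young} show that $v$ satisfies the assumptions of Lemma~\ref{l:ver} with $J=(-b,b)$ and $\rho=\delta$, and $v(0,0)=0$.

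Take a sequence in $\iM_n(q,f)$ and let $Z_i=bX_i/x$. Then $T_k$ leaves $J$ exactly when $M_n\geq x\sqrt n$, and $G=\{M_n\geq(\delta x/b)\sqrt n\}$. By Lemma~\ref{l:rough} and Fact~\ref{f:sv}~(i) there is a constant $C=C(q,f,\delta)$ such that for all large $x$ we have
\[\P(G)\leq\frac{C}{x^qf(x)}.\]
For any $\kappa>0$, splitting according to whether $|X_i|>\kappa x$ gives
\[\E(|X_i|^qI(G))\leq\frac1{f(\kappa x)}+(\kappa x)^q\,\P(G)\leq\frac1{f(\kappa x)}+\frac{C\kappa^q}{f(x)}.\]
Therefore Lemma~\ref{l:ver} yields
\[A\,x^qf(x)\,\P(M_n\geq x\sqrt n)\leq\frac{(1+\eta_n)b^q}{q}\left(\frac{f(x)}{f(\kappa x)}+C\kappa^q\right)+C\eta_n.\]
The right side does not depend on the sequence. Let $\min\{n,x\}\to\infty$, then $\kappa\to0$, and finally $\delta\to0$. The right side tends to $1/q$, and $1/(qA)=K_q$ by Lemma~\ref{l:F}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Denote the two suprema in the theorem by $P_n(x)$ and $P_n^+(x)$, so that $P_n(x)\leq P_n^+(x)$.

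First fix $x>0$. Theorem~\ref{t:low} gives $\liminf_nP_n(x)\geq\Psi_q(x)$. For $\delta>0$, by \eqref{eq:pde} and \eqref{eq:young} we may apply Lemma~\ref{l:ver} with
\[v(t,y)=u(1+\delta-t,\xi_x-y),\qquad J=(-\infty,\xi_x),\qquad\rho=0,\qquad Z_i=\theta_xX_i.\]
This gives
\[A\limsup_{n\to\infty}P_n^+(x)\leq u(1+\delta,\xi_x)+\frac{\theta_x^q}q.\]
By \eqref{eq:F} the right side tends to $A\Psi_q(x)$ as $\delta\to0$. Hence $P_n$ and $P_n^+$ converge to $\Psi_q$ pointwise on $(0,\infty)$.

It remains to prove uniformity. Let $\delta>0$. By Theorem~\ref{t:ld} for $f\equiv1$ and by $\Psi_q(x)\sim K_qx^{-q}$, there is an $x_1$ such that $P_n(x)/\Psi_q(x)$ and $P_n^+(x)/\Psi_q(x)$ are within $\delta$ of $1$ whenever $\min\{n,x\}\geq x_1$. The functions $P_n$ and $P_n^+$ are non-increasing and at most $1$, while $\Psi_q$ is continuous with $\Psi_q(0)=1$. So the pointwise convergence is uniform on $(0,x_1]$. On this interval $\Psi_q\geq\Psi_q(x_1)>0$, so the two ratios tend to $1$ uniformly there as well.
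\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:BK}]
We have $q>2$ and $q(1/r-1/2)=p/r-1$. Part (i) follows from Theorem~\ref{t:ld} with $x=\eps n^{1/r-1/2}$ and from Fact~\ref{f:sv}~(i).

For (ii) let $\{\eps_j\}_{j\geq1}$ be a sequence of positive rationals in which each positive rational occurs infinitely often. We construct $\{X_n\}_{n\geq1}$ in independent blocks of bounded random variables. Let $n_0=0$ and $S_0=0$. Suppose that $X_i$ is defined for $i\leq n_{j-1}$, and choose a constant $b$ with $|S_{n_{j-1}}|\leq b$. For $n>n_{j-1}$ put
\[m=n-n_{j-1}\qquad\textrm{and}\qquad x=\frac{\eps_jn^{1/r}+b}{\sqrt m}.\]
Then $x\sim\eps_jn^{1/r-1/2}$ as $n\to\infty$. By Corollary~\ref{c:low}, for a large enough $n=n_j$ there is a bounded sequence in $\iM_m(q,f)$ whose sum exceeds $x\sqrt m$ with probability at least
\[\left(1-2^{-j}\right)\frac{K_q\,\eps_j^{-q}}{n_j^{p/r-1}f(n_j^{1/r-1/2})}.\]
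We use an independent copy of it as the $j$th block. Then $\P(S_{n_j}>\eps_jn_j^{1/r})$ satisfies the same lower bound.

The resulting sequence is a MDS with the required moment bound. The upper limit in (ii) is at least $K_q\eps^{-q}$ for all rational $\eps>0$, and hence for all $\eps>0$ by monotonicity. The reverse inequality follows from (i).
\end{proof}

\section{Inequalities for martingales of arbitrary length}\label{s:all}

Here we prove Theorem~\ref{t:all}. Small and large values of $q$ need different arguments.

\subsection{The case $q\leq120$}
We use the following explicit inequality. It tends to Cantelli's bound as $q\to2$ and to the Azuma--Hoeffding bound as $q\to\infty$. The proof adapts Marton's method of conditioning on the deviation event \cite{Ma}, with a power of the density in place of the entropy.

\begin{theorem}\label{t:exp}
Let $q>2$ and let $\{X_i\}_{1\leq i\leq n}$ be a MDS with $\sum_{i=1}^n\|X_i\|_q^2\leq1$. Then for all $x>0$ we have
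\[\P(M_n^+\geq x)\leq\left(1+\frac{q+2}{q^2}\,x^2\right)^{-q/2}.\]
\end{theorem}

\begin{proof}
Let $G=\{M_n^+\geq x\}$, where we may assume that $\P(G)>0$. Let $\tau$ be the first $k\leq n$ with $S_k\geq x$, and let $\tau=n$ if there is none. Put $L_k=\P(G\,|\,\iF_k)/\P(G)$ and $\Delta_k=L_k-L_{k-1}$. The martingale property, H\"older's inequality, and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:dual}
x\leq\E(L_nS_\tau)=\sum_{k=1}^n\E(\Delta_kX_kI(\tau\geq k))\leq\Bigg(\sum_{k=1}^n\|\Delta_k\|_{q'}^2\Bigg)^{1/2}.
\end{equation}

Let $\phi(z)=\frac{q^2}{q+2}z^{1+2/q}$, so that $\phi''(z)=2z^{2/q-1}$. Let $\vartheta$ be independent of $\iF_n$ with density $2(1-s)$ on $(0,1)$, and put $\Lambda_k=L_{k-1}+\vartheta\Delta_k$. Then $\Lambda_k\geq0$ and $\E(\Lambda_k)=1$, and $\Lambda_k>0$ whenever $\Delta_k\neq0$. Taylor's formula with integral remainder yields
\[\E\phi(L_k)-\E\phi(L_{k-1})=\E\left(\Delta_k^2\Lambda_k^{2/q-1}\right),\]
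where the integrand is read as $0$ if $\Delta_k=0$. Since $(1-2/q)q'/2=1-q'/2$, H\"older's inequality gives
\[\E(|\Delta_k|^{q'})=\E\left(\left(\Delta_k^2\Lambda_k^{2/q-1}\right)^{q'/2}\Lambda_k^{1-q'/2}\right)\leq\left(\E\phi(L_k)-\E\phi(L_{k-1})\right)^{q'/2}.\]
Substituting this into \eqref{eq:dual} we obtain
\[x^2\leq\E\phi(L_n)-\phi(1)=\frac{q^2}{q+2}\left(\P(G)^{-2/q}-1\right),\]
which is the claimed inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:all} for $q\leq120$]
In the integral defining $\Psi_q$ we have $s^{q'/2-1}\geq1$, so
\[\Psi_q(x)\geq\frac2{qB_q}\left(1+\frac{x^2}{q-1}\right)^{-q/2}.\]
As $(q+2)/q^2\geq1/(q-1)$, Theorem~\ref{t:exp} implies that $\P(M_n^+\geq x)\leq(qB_q/2)\Psi_q(x)$. The log-convexity of $\Gamma$ gives $\Gamma(z+1/2)\leq\sqrt z\,\Gamma(z)$ for $z>0$. Hence
\[\frac{qB_q}2\leq\frac q2\,\mathrm{B}\left(\frac12,\frac q2\right)=\frac{\sqrt\pi\,\Gamma(q/2+1)}{\Gamma((q+1)/2)}\leq\sqrt{\frac{\pi(q+1)}2}<14.\qedhere\]
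\end{proof}

\subsection{The case $q>120$}
With $\xi_*$ as in Lemma~\ref{l:convex}, define
\[\bar u(t,y)=\min\{u(t,y),U(\xi_*)\}=U(\max\{yt^{-\alpha},\xi_*\}).\]
This truncated function satisfies a one-step inequality with no error term, whatever the size of the step.

\begin{lemma}\label{l:step}
Let $q\geq120$, $0<h<t$, and $y\in\R$. For every centered random variable $Z\in L^q$ we have
\[\E\,\bar u(t-h,y+\sqrt h\,Z)\leq\bar u(t,y)+\frac hq\,\E(|Z|^q).\]
\end{lemma}

\begin{proof}
The inequality is linear in the distribution of $Z$. It holds for $Z=0$, because $\bar u$ is non-decreasing in $t$. By Fact~\ref{f:two} we may therefore assume that for some $a,b>0$ we have
\[\P(Z=-a)=\frac b{a+b}\qquad\textrm{and}\qquad\P(Z=b)=\frac a{a+b}.\]
For $0\leq s\leq h$ define
\[g(s)=\E\,\bar u(t-s,y+\sqrt s\,Z),\qquad y_1=y-a\sqrt s,\qquad y_2=y+b\sqrt s.\]
Let $y_*=\xi_*(t-s)^\alpha$. As a function of $\sqrt s$, the quantity $y_*$ is strictly concave, while $y_1$ and $y_2$ are affine. So $y_*\in\{y_1,y_2\}$ for at most four values of $s$. The function $g$ is continuous on $[0,h]$ and differentiable at all other points of $(0,h)$. It is enough to prove that $g'(s)\leq\E(|Z|^q)/q$ at these points.

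Let $\sigma_i=\sigma(t-s,y_i)$ if $y_i>y_*$, and let $\sigma_i=0$ if $y_i<y_*$. By \eqref{eq:pde} we have $\bar u_t(t-s,y_i)=\alpha\sigma_i^q$ in both cases, so
\[g'(s)=-\alpha\,\frac{b\sigma_1^q+a\sigma_2^q}{a+b}+\frac{ab}2\,Q,\quad\textrm{where}\quad Q=\frac{\bar u_y(t-s,y_2)-\bar u_y(t-s,y_1)}{y_2-y_1}.\]
We claim that
\begin{equation}\label{eq:trap}
Q\leq\frac{\sigma_1^{q-2}+\sigma_2^{q-2}}2.
\end{equation}
If $y_1<y_*$, then $\bar u_y(t-s,y_1)=0$ and $\bar u_y(t-s,y_2)\leq0$, so $Q\leq0$. If $y_1>y_*$, then $Q$ is the average of $u_{yy}(t-s,\cdot)$ over $[y_1,y_2]$. This function is convex there by Lemma~\ref{l:convex}~(i), so its average is at most the mean of its values at the endpoints. By \eqref{eq:pde} this proves \eqref{eq:trap}.

Put $c=(a+b)/2$. Using \eqref{eq:trap}, and then \eqref{eq:young} with $z^2=ac$ and with $z^2=bc$, we get
\begin{align*}
g'(s)&\leq\frac b{a+b}\left(\frac{ac}2\sigma_1^{q-2}-\alpha\sigma_1^q\right)+\frac a{a+b}\left(\frac{bc}2\sigma_2^{q-2}-\alpha\sigma_2^q\right)\\
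&\leq\frac{ab}{q(a+b)}\,c^{q/2}\left(a^{q/2-1}+b^{q/2-1}\right).
\end{align*}
By convexity $c^{q/2}\leq(a^{q/2}+b^{q/2})/2$. Since $(a^{q/2}-b^{q/2})(a^{q/2-1}-b^{q/2-1})\geq0$, it follows that
\[g'(s)\leq\frac{ab}{q(a+b)}\left(a^{q-1}+b^{q-1}\right)=\frac{\E(|Z|^q)}q.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:all} for $q>120$]
Let $h_i=\|X_i\|_q^2$. After deleting the zero terms and multiplying the sequence by a constant at least $1$, we may assume that $h_i>0$ for all $i$ and $\sum_{i=1}^nh_i=1$. Fix $\delta>0$, and for $0\leq k\leq n$ define
\[t_k=1+\delta-\sum_{i=1}^kh_i\qquad\textrm{and}\qquad Y_k=\xi_x-\theta_xS_k.\]
Apply Lemma~\ref{l:step} to the conditional distribution of $-\theta_xX_k/\sqrt{h_k}$ given $\iF_{k-1}$. It shows that
\[\bar u(t_k,Y_k)-\frac{\theta_x^q}q\sum_{i=1}^kh_i^{1-q/2}|X_i|^q,\qquad0\leq k\leq n,\]
is a supermartingale. We stop it at the first $k$ with $S_k\geq x$, or at $n$ if there is none. If $S_k\geq x$, then $Y_k\leq0$ and so $\bar u(t_k,Y_k)=U(\xi_*)$. Since $0\leq\bar u\leq u$ and $\sum_ih_i^{1-q/2}\E(|X_i|^q)=\sum_ih_i=1$, the optional stopping theorem gives
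\[U(\xi_*)\,\P(M_n^+\geq x)\leq u(1+\delta,\xi_x)+\frac{\theta_x^q}q.\]
By \eqref{eq:F} the right side tends to $A\Psi_q(x)$ as $\delta\to0$. As $A\leq14\,U(\xi_*)$ by Lemma~\ref{l:convex}~(ii), the theorem follows.
\end{proof}

\end{document}
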